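# Sealed-bid Auctions on Blockchain with One Squaring Chain for Any Number of Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed commitments let a blockchain auction finish even when bidders refuse to open their bids, but someone must pay for the forced opening. Aggregation is meant to keep this cost from growing with the number of bids. Known aggregatable schemes with a reusable setup either fix a capacity in advance or rely on lattices or obfuscation. Can ordinary repeated squaring open an unbounded number of bids for the price of one?

We show that it can. After a one-time trusted setup of an RSA group, any $m$ constant-size commitments, made with no indices and no coordination, are opened with $T$ squarings and $O(\lambda m\log 2m)$ further group operations. Here $T$ is the hardness of one commitment and $\lambda$ is the security parameter. The solver returns one group element, which is checked without any accompanying proof. In the random oracle model, malicious bidders cannot spoil a batch, and the scheme is secure against chosen-commitment attacks under the RSA and strong sequential squaring assumptions. A variant for honestly formed commitments needs no random oracle. With Decisional Diffie–Hellman in place of sequential squaring, the main scheme gives batched threshold encryption with constant-size keys and unbounded batches. Finally, we consider a stream of commitments, each to be opened at most $\sigma$ steps late. For algebraic schemes and solvers, $(1+o(1))\,T/\sigma$ machines are sufficient and, in the worst case, necessary, provided $\sigma=o(T)$ and $\sigma$ dominates the batching overhead.

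**Keywords:** Decentralized Auctions, Timed Commitment, Batch Solving, RSA

## 1 Introduction

A sealed-bid auction on a public ledger runs in two stages: bidders commit, and later they reveal. The second stage is fragile, because a bidder may withhold her opening and a miner may censor it. Timed commitments [2,3] repair this by letting anyone recover a bid with $T$ sequential squarings, and several auction protocols are built on them [1,4,7].

Li, Tang, Chen, Deng and Xiao [1] observed that the cost of these squarings changes the incentives of an auction. They proposed to aggregate all bids into one puzzle and to sell the task of opening it in a market of solvers. Aggregation is meant to lower the cost. It also prevents a solver from collecting the reward by colluding with a single bidder.

Their aggregate, however, packs $m$ bids into the integers modulo $N^{m+1}$. Every commitment has length linear in $m$, and so does every number in the squaring chain. Measured in bit operations, the solver's work still grows at least linearly in $m$.

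Short commitments are known from other tools. Srinivasan et al. [8] obtain unbounded batches from indistinguishability obfuscation. Dujmovic, Garg and Malavolta [9] combine homomorphic time-lock puzzles with pairings, for a batch size fixed at setup, or with learning with errors, for unbounded batches. This leaves a basic question behind the solver market:

*How much work does it really take to open all the bids?*

Our answer has four parts.

1. **One chain opens any number of bids.** We give a scheme in a single RSA group, with a trusted setup and no capacity parameter. Any $m$ commitments are opened with $T+O(\lambda m\log 2m)$ group operations. In the random oracle model this holds even for maliciously generated commitments (Theorem 1). To our knowledge, this is the first reusable scheme with unbounded batches that uses neither lattices nor obfuscation.

2. **The scheme is secure under established assumptions.** We prove timed chosen-commitment security from RSA and strong sequential squaring in the random oracle model (Theorem 2). A coalition of all solvers and all but one bidder therefore cannot open a batch early. For honestly formed commitments, unbounded batching and timed hiding hold without random oracles (Theorem 5).

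3. **We determine the cost of running the market continuously.** Suppose that openings may be $\sigma$ steps late, where $\sigma$ dominates the batching overhead. Then about $T/\sigma$ machines serve all auctions together (Theorem 3). This is asymptotically optimal for algebraic schemes and solvers: commitments whose deadlines differ by slightly more than $\sigma$ can share essentially no work (Theorem 4).

4. **The same construction gives batched threshold encryption.** It has constant-size keys and no bound on the batch size. It is secure against static corruptions under RSA and Decisional Diffie–Hellman, with a trusted dealer and random oracles (Theorem 6). In the recent epochless pairing-based schemes [23,24,25], the parameters grow with a maximum batch size.

The construction rests on one observation. A bidder whose puzzle is $u_i$ and whose key is $x_i=u_i^{2^T}$ also publishes the *hint* $y_i=x_i^{e_i}$, for a prime $e_i$ of her own. The hint is an RSA encryption of the key, so it does not give the key away. One squaring chain on $\prod_i u_i$ yields $\prod_i x_i$, a product of RSA roots with coprime exponents. Fiat's batch RSA algorithm [10] splits exactly such a product into its factors, without the factorization of $N$.

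## 2 Model

### 2.1 Aggregatable Timed Commitments

There are three kinds of participants. A **bidder** commits to an $\ell$-bit bid under a public *label*. The **auctioneer** is a smart contract that admits commitments and checks openings. A **solver** performs the forced opening. The hardness $T$, the bid length $\ell$ and the label length are polynomials in $\lambda$.

**Definition 1 (Aggregatable timed commitment).** A scheme consists of six algorithms.

- $PSetup(1^\lambda,T)$ outputs public parameters $pp$, an implicit input of the other algorithms.
- $PGen(L,b)$ outputs a commitment $Z$ to the bid $b$ with label $L$.
- $PVerify(Z)$ accepts or rejects $Z$.
- $PAggr(Z_1,\dots,Z_m)$ outputs one puzzle $U$.
- $PASolve(U)$ outputs a solution $X$.
- $PSplit(X,Z_1,\dots,Z_m)$ rejects, or outputs $m$ bids.

Part of each commitment, its *header*, determines its label, its bid, and a *key* that opens it quickly. Commitments with the same header are treated as copies of one another.

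Neither $PSetup$ nor $PGen$ receives a capacity or an index. The batch is chosen after the commitments are made.

### 2.2 Security Properties

Our definition is a labeled form of the timed chosen-commitment (CCA) security of Katz, Loss and Xu [14], which rules out turning a rival's bid into a related one. The *opening oracle* takes a commitment that passes $PVerify$ and returns its key.

**Definition 2 (Timed CCA security).** An adversary is a pair of polynomial-size circuits $(\mathcal A_1,\mathcal A_2)$ with access to the opening oracle and to any random oracles. The circuit $\mathcal A_1(pp)$ outputs $L,b_0,b_1$ and a state. The challenger draws a bit $\beta$ and computes $Z^*\leftarrow PGen(L,b_\beta)$. Then $\mathcal A_2$ receives the state and $Z^*$, and outputs $\beta'$. It may not ask to open a commitment with the header of $Z^*$.

The scheme is *secure for depth $D$* if the advantage $|\Pr[\beta'=\beta]-1/2|$ is negligible whenever $\mathcal A_2$ has depth at most $D$. *Timed hiding* is the same notion without the opening oracle.

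The depth of $\mathcal A_1$ is unrestricted, so the parameters may be reused. Each oracle gate counts as depth $\delta$, a fixed polynomial in $\lambda$ that depends on neither $T$ nor the adversary. Appendix A specifies $\delta$ and states the two assumptions we use.

## 3 Blockchain Sealed-bid Auction Protocol

### 3.1 Aggregatable Timed Commitment without a Capacity

Put $k=2\lambda$, and let $\mathcal P$ be the set of $k$-bit primes. Let $N=pq$ for distinct safe primes $p=2p'+1$ and $q=2q'+1$ with $p',q'>2^k$.

We work in the group of signed quadratic residues $\mathbb G=\mathbb J_N/\{\pm1\}$ [16], where $\mathbb J_N$ consists of the residues with Jacobi symbol $+1$. Membership in $\mathbb G$ is efficiently decidable, and $\mathbb G$ is cyclic of order $M=p'q'$. It is generated by $g=4$, since $4$ has order $p'$ modulo $p$ and order $q'$ modulo $q$. We will often use the following fact:

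$$\text{every nonzero integer of absolute value below } 2^k \text{ is invertible modulo } M. \tag{1}$$

A *group operation* is a multiplication or division in $\mathbb G$. Put $R=2^\lambda N$. We write $[0,R)$ for a range of integers, and $\leftarrow$ denotes uniform sampling from a set.

The scheme uses three independent random oracles: $K$ with range $\{0,1\}^\ell$, $H$ with range $\mathcal P\times\mathbb G$, and $C$ with range $[0,2^\lambda)$. It is shown in Fig. 1.

---

**$PSetup(1^\lambda,T)$**

1. Sample $N$, compute $h=g^{2^T}$, and erase the factorization.
2. Output $pp=(T,N,h)$.

**$PGen(L,b)$**

1. Sample $r\leftarrow[0,R)$. Set $u=g^r$, $x=h^r$ and $c=b\oplus K(x)$.
2. Set $(e,f)=H(L,u,c)$, $y=x^e$ and $v=f^r$.
3. Sample $\rho\leftarrow[0,2^{2\lambda}R)$. Set $\vec a=(g^\rho,h^{e\rho},f^\rho)$, $\gamma=C(L,u,c,e,f,y,v,\vec a)$ and $z=\rho+\gamma r$.
4. Output $Z=(L,u,c,y,v,\gamma,z)$.

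**$PVerify(Z)$**

1. Check that $u,y,v\in\mathbb G$, $\gamma\in[0,2^\lambda)$ and $z\in[0,2^{2\lambda+1}R)$.
2. Set $(e,f)=H(L,u,c)$ and $\vec a=(g^zu^{-\gamma},\,h^{ez}y^{-\gamma},\,f^zv^{-\gamma})$.
3. Accept if $\gamma=C(L,u,c,e,f,y,v,\vec a)$.

**$PAggr(Z_1,\dots,Z_m)$.** Output $U=\prod_i u_i$.

**$PASolve(U)$.** Output $X=U^{2^T}$, computed by $T$ squarings.

**$PSplit(X,Z_1,\dots,Z_m)$**

1. Recompute the primes $e_i$, and reject if two are equal.
2. Run the algorithm of Lemma 1 on $X$ and $(e_i,y_i)_{i\le m}$.
3. If it returns $x_1,\dots,x_m$, output the bids $c_i\oplus K(x_i)$. Otherwise reject.

**Fig. 1.** The aggregatable timed commitment scheme.

---

The header of $Z$ is $(L,u,c)$, its key is $u^{2^T}$, and its bid is $c\oplus K(u^{2^T})$. Honest commitments pass $PVerify$, and their key is $x=h^r$.

The pair $(\gamma,z)$ is a Chaum–Pedersen proof [13] that the hint $y$ is correct. The element $v$ serves the security proof, as in the TDH1 cryptosystem of Shoup and Gennaro [12]. The splitting step is Fiat's algorithm [10], which we state in the form we need and prove in Appendix D.1.

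**Lemma 1 (after Fiat).** Let $e_1,\dots,e_m$ be pairwise coprime positive integers of at most $\kappa$ bits, all coprime to $M$, and let $y_i=x_i^{e_i}$ in $\mathbb G$. Given $(e_i,y_i)_{i\le m}$ and $X\in\mathbb G$, one can decide whether $X=\prod_i x_i$ and, if so, compute every $x_i$. This takes at most $5\kappa m\lceil\log_2m\rceil+2\kappa m+6m$ group operations, and $\tilde O(\kappa m)$ bit operations on exponents.

**Correctness and Security.** A malformed commitment could try to prevent the others in its batch from opening, which is the rogue-puzzle attack of [9]. The next theorem excludes this without any computational assumption.

**Theorem 1 (Robust aggregation).** In the random oracle model, let any algorithm output commitments $Z_1,\dots,Z_m$ that have distinct headers and pass $PVerify$. Let $Q$ bound the number of oracle queries, including those of verification. Except with probability $Q2^{-\lambda}+Q^2/|\mathcal P|$, the following hold.

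1. The element $X=PASolve(PAggr(Z_1,\dots,Z_m))$ is the only element of $\mathbb G$ that $PSplit$ accepts.
2. On this element, $PSplit$ returns the bid of every $Z_i$.

Aggregating, solving and splitting take $T+O(\lambda m\log 2m)$ group operations in total. Generating or verifying one commitment takes $O(\log N)$.

**Theorem 2 (Security).** Suppose that strong sequential squaring holds for depth $D$ (Assumption 1) and that RSA holds (Assumption 2). Then, in the random oracle model, the scheme of Fig. 1 is timed CCA secure for depth $D-O(\delta)$.

The proofs are in Appendices D.2 and B. The loss in depth is additive and does not depend on the number of bidders. The solution of a batch is the product of its keys, so the opening oracle can reproduce it. Theorem 2 therefore also shows that publishing a solution does not expose commitments outside that batch.

### 3.2 Timed Commitment Auction on Bidder Side

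The auction follows the phases of [1], without its capacity announcement or index registration.

**Phase 0: System setup.** A trusted party runs $PSetup$ once for all auctions.

**Phase 1: Auction initiation.** The auctioneer publishes the allocation and payment rules and a bidding window. The window must be shorter than the time needed to evaluate a circuit of the depth in Theorem 2.

**Phase 2: Bid collection.** Each bidder sends one commitment, labeled with the auction identifier and her address. The contract checks the label, runs $PVerify$, and admits at most one commitment per label.

**Phase 3: Bid opening.** A bidder may self-open by revealing $x$ with $x^e=y$. By (1), only one element passes this test. The remaining commitments are aggregated, possibly together with those of other auctions, and handed to the solvers.

**Phase 4: Payment execution.** The contract runs $PSplit$ on each submitted $X$. On the first one it accepts, it applies the published rules to the bids.

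### 3.3 Timed Commitment Solving Competition

The solvers' task is to square one element modulo $N$ a total of $T$ times, so the competition of [1] can be run on it. They need not prove that they squared correctly, because the hints certify the result. They also cannot finish early by buying the keys of only some of the bidders.

**Corollary 1 (Collusion).** Under the hypotheses of Theorem 2, give an adversary an honestly generated commitment $Z^*$, after any polynomial preprocessing. Within depth $D-O(\delta)$, it has negligible probability of producing both a batch of verified commitments with distinct headers that contains $Z^*$, and a solution that $PSplit$ accepts.

The proof is in Appendix B. To illustrate the costs, take $T=10^{13}$ as in the example of [1], with $\lambda=128$ and a 3072-bit modulus. For one million bids, verification and splitting take fewer than $5\cdot10^4$ group operations per bid. Counted in group operations, opening all of them costs at most $0.5\%$ more than opening one.

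## 4 The Cost of the Solver Market

By Theorem 1, the cost of opening is driven by the number of squaring chains. We now ask how many chains a market needs when commitments keep arriving. Time runs in rounds, and a *machine* performs one group operation per round. A commitment of hardness $T$ that arrives at time $t$ is opened with *lateness* $\sigma$ if its key is available by time $t+T+\sigma$.

### 4.1 Pooling across Auctions

**Theorem 3.** Consider a stream of already verified commitments from Fig. 1 with distinct headers, at most $m$ of which arrive in any $\sigma$ consecutive rounds. Let $\tau=O(\lambda m\log 2m)$ bound the number of group operations for aggregating and splitting $m$ commitments, and suppose $\sigma>\tau$. Outside the failure event of Theorem 1,
$$\left\lceil\frac{T+\tau}{\sigma-\tau}\right\rceil$$
machines open every commitment with lateness $\sigma$.

The proof is in Appendix D.3. When $\tau\ll\sigma$, this is about $T/\sigma$ machines for the whole market.

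### 4.2 Impossibility of Sharing Work across Deadlines

One might hope that better hints would let a single running chain release each commitment at its own deadline. We show that no hints of an algebraic kind can do this.

**Definition 3 (Algebraic schemes and solvers).** Commitment $j$ consists of elements $w_{j,1},\dots,w_{j,\nu}$ of an abelian group $G_j$, and has a key $x_j\in G_j$. These elements may satisfy arbitrary relations. The commitment has *hardness* $T_j$ if every $\alpha\in\mathbb Z^\nu$ with $\prod_l w_{j,l}^{\alpha_l}=x_j$ has $\|\alpha\|_1\ge2^{T_j}$.

An *algebraic solver* works in $G_1\times\dots\times G_m$, with each $G_j$ embedded as a factor. It receives the elements of commitment $j$ at time $t_j$. In each round, each of its machines multiplies or divides two elements that were available at the start of that round.

The direct product expresses that independently generated commitments satisfy no usable relations with each other. Public constants are free and have been factored out.

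The hardness condition is needed for security. If some representation of the key has norm below $2^{T_j}$, then parallel square-and-multiply computes the key in $T_j+O(\log(\nu T_j))$ rounds.

Our scheme fits the model with $\nu=3$, where $G_j$ is free abelian on $u_j,v_j$ and $y_j=u_j^{e_j2^T}$. It has hardness $T$, because $\alpha_1+\alpha_2e_j2^T=2^T$ forces $\alpha_1$ to be a nonzero multiple of $2^T$. The solver of Theorem 3 is algebraic.

**Theorem 4.** Suppose that the deadlines $d_j=t_j+T_j$ satisfy $d_{j+1}-d_j\ge\sigma+\log_2\nu$ for all $j<m$. Then an algebraic solver that computes each $x_j$ by time $d_j+\sigma$ performs at least $\sum_{j=1}^m(T_j-1)$ group operations.

In particular, an algebraic solver that opens every stream of hardness-$T$ commitments with lateness $\sigma\ge1$ needs at least $(T-1)/(\sigma+\lceil\log_2\nu\rceil)$ machines.

The proof is in Appendix D.4. Its hard stream has at most one arrival in any $\sigma$ rounds, so it meets the traffic condition of Theorem 3. If $\tau+\log\nu=o(\sigma)$ and $\sigma=o(T)$, the two theorems show that the optimal number of machines in this model is $(1+o(1))\,T/\sigma$.

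The lower bound does not cover schemes that use the bit representation of group elements during solving, such as those that encrypt one puzzle under a hash of another's key.

## 5 Conclusion and Future Directions

Forced opening is essentially a fixed cost of the platform. One chain serves all bids with a common deadline, and each bid adds only a number of operations independent of $T$. For algebraic solvers, the fixed cost is set by the lateness that the auctions will tolerate. The cost remains positive, so the impossibility result of [1] for bidders whose values may all be zero is unaffected.

Several questions remain. Our setup is trusted, and a transparent version in class groups would need its own soundness analysis. Our commitments are not homomorphic in the bid, and we do not provide the range proofs against collateral of [4]. It is also open whether robustness can be achieved at a similar cost without random oracles.

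# Appendix

## A Preliminaries: Assumptions and Depth

Throughout, $N$ is sampled as in $PSetup$.

**Assumption 1 (Strong sequential squaring for depth $D$).** Let $(\mathcal D_1,\mathcal D_2)$ be polynomial-size circuits, with $\mathcal D_2$ of depth at most $D$. Let $st\leftarrow\mathcal D_1(N)$ and $u,w\leftarrow\mathbb G$. Then $\mathcal D_2$ distinguishes $(st,u,u^{2^T})$ from $(st,u,w)$ with negligible advantage.

This is the form of sequential squaring that allows preprocessing, used for reusable parameters in [5,14]. In [5] it is stated over $\mathbb J_N$ with $D=T^\epsilon$. Reduction modulo $\pm1$ maps the two distributions there to ours.

**Assumption 2 (RSA).** For $e\leftarrow\mathcal P$ and $x\leftarrow\mathbb G$, no polynomial-size circuit computes $x$ from $(N,e,x^e)$ with non-negligible probability.

This follows from the RSA assumption in $\mathbb Z_N^*$ with a random prime exponent. Half of all challenges lie in $\mathbb J_N$, and for these a root in $\mathbb G$ determines the true root up to a sign that can be tested.

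**Depth of oracle gates.** We choose $\delta$ large enough to cover a constant number of each of the following: membership tests in $\mathbb G$, exponentiations with $O(\log N)$-bit exponents, products of at most $2^\lambda$ elements, and lookups in tables of at most $2^\lambda$ entries.

A circuit can sample a random oracle lazily within this depth. Order all oracle calls by the depth at which their inputs are ready, breaking ties arbitrarily. Give each call an answer sampled during preprocessing. Each call compares its input with all earlier inputs in parallel, and returns the answer attached to the first call with that input.

**Sampling.** For $r\leftarrow[0,R)$, the element $g^r$ is within statistical distance $M/R\le2^{-\lambda}$ of uniform on $\mathbb G$.

## B Security Analysis

We first show that the hint does not help to find the key, and then that every attack on the scheme finds the key.

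For later use we allow a general exponent $s$, with $h=g^s$ and keys $u^s$. The timed scheme has $s=2^T$. In the *hinted problem*, $\mathcal B_1(N,h)$ outputs a state $st$. Then $\mathcal B_2$ receives $(st,u,e,u^{se})$, for $u\leftarrow\mathbb G$ and $e\leftarrow\mathcal P$, and must output $u^s$.

**Lemma 2.** Let $s=2^T$. Under Assumptions 1 and 2, polynomial-size circuits $(\mathcal B_1,\mathcal B_2)$, with $\mathcal B_2$ of depth at most $D-2\delta$, solve the hinted problem with negligible probability.

*Proof.* We build a distinguisher for Assumption 1. Its first stage computes $h$ by $T$ squarings, runs $\mathcal B_1$, and samples $e$. On input $(u,w)$, its second stage runs $\mathcal B_2(st,u,e,w^e)$ and accepts if the output is $w$. This stage has depth at most $D$.

If $w=u^{2^T}$, the distinguisher accepts with exactly the success probability of $\mathcal B$.

If $w$ is uniform and independent of $u$, it accepts with the success probability of the following RSA inverter. On input $(N,e,y)$, the inverter computes $h$, runs $\mathcal B_1$, samples $u$, and outputs $\mathcal B_2(st,u,e,y)$. The inverter has polynomial size, so this probability is negligible by Assumption 2.

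By Assumption 1, the two probabilities differ negligibly. ∎

**Lemma 3.** Let $s$ be any exponent, possibly random. Suppose that $\mathcal A$ has advantage $\varepsilon$ in the game of Definition 2, and that the game makes at most $Q$ oracle queries in total. Then there are polynomial-size circuits $(\mathcal B_1,\mathcal B_2)$, which use neither $s$ nor $M$, that solve the hinted problem with probability at least $\varepsilon-O(Q2^{-\lambda})$. The depth of $\mathcal B_2$ exceeds that of $\mathcal A_2$ by $O(\delta)$.

*Proof.* Stars mark the values in the challenge commitment. Game 0 is the real game, with lazily sampled oracles.

*Game 1: simulate the proof.* If a first-stage query to $H$ or $C$ had $u^*$ as its $u$-component, abort and let $\beta'$ be random. This includes queries made by the opening oracle. The abort has probability at most $Q/M+2^{-\lambda}$.

Otherwise, the challenger samples $\gamma^*\leftarrow[0,2^\lambda)$ and $z^*\leftarrow[0,2^{2\lambda}R)$. It computes $\vec a^*$ as $PVerify$ would, and defines $C$ to equal $\gamma^*$ at the corresponding point, which is new.

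In Game 0, outside the abort event, $\gamma^*$ is uniform and independent of $\rho^*$. Since $\gamma^*r^*<2^\lambda R$, the response $\rho^*+\gamma^*r^*$ is within distance $2^{-\lambda}$ of the simulated one. In both games, $\vec a^*$ is the same function of the other values. So the games differ by $O(Q2^{-\lambda})$.

Now $r^*$ matters only modulo $M$. At a further cost of $2^{-\lambda}$, we take $u^*$ to be exactly uniform.

*Game 2: program $H$.* For the challenge header, set $f^*=g^{\theta^*}$. For every other header, set $f=hg^{\theta}$. The exponents $\theta^*,\theta\leftarrow[0,R)$ are fresh for each header, and the primes are sampled as before. This changes the distribution by at most $Q2^{-\lambda}$. The challenger can now compute $v^*=(u^*)^{\theta^*}$.

*Game 3: open without $s$.* Answer each permitted opening query that passes $PVerify$ with $vu^{-\theta}$, where $\theta$ belongs to its header. If the commitment is *well formed*, meaning that $(u,y,v)=(g^r,h^{er},f^r)$ for some $r$, then
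$$vu^{-\theta}=(hg^\theta)^rg^{-r\theta}=h^r=u^s,$$
which is the correct answer. The programmed point of $C$ contains the challenge header, so it plays no part in these queries. By Lemma 4 in Appendix D.2, a commitment that is not well formed is accepted with probability at most $Q2^{-\lambda}$.

*Game 4: remove the bid.* Choose $c^*$ uniformly. In Game 3, the challenger uses $K$ only to compute $c^*=b_\beta\oplus K(x^*)$, and the opening oracle does not use $K$ at all. Hence Games 3 and 4 are identical unless $\mathcal A$ queries $K$ at $x^*=(u^*)^s$.

In Game 4 the adversary's view is independent of $\beta$. So in Game 4 it queries $x^*$ with probability at least $\varepsilon-O(Q2^{-\lambda})$.

Game 4 can be run from $(N,h)$ and $(u^*,e^*,y^*)$ alone, and this triple is distributed as an instance of the hinted problem. Let $\mathcal B_1$ run the first stage and sample all randomness needed later. Let $\mathcal B_2$ build $Z^*$ from its instance and run $\mathcal A_2$. It then tests all queries $w$ to $K$ in parallel, and outputs one with $w^{e^*}=y^*$. By (1), such a $w$ equals $x^*$.

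Each oracle gate is simulated within depth $\delta$. Building $Z^*$ and the final test add $O(\delta)$. ∎

**Proof of Theorem 2.** By Lemma 3 with $s=2^T$, an adversary of depth $D-O(\delta)$ with non-negligible advantage yields a solver for the hinted problem that contradicts Lemma 2. ∎

**Proof of Corollary 1.** Suppose that the adversary succeeds with probability $\varepsilon$ when $Z^*$ commits to $b_0$, and pick $b_1\ne b_0$. By Theorem 1, an accepted solution is the product of the keys in the batch, except with negligible probability.

In the CCA game, run the adversary, ask for the keys of the other commitments in parallel, and divide them out of the solution to obtain $x$. Output $0$ if $x^{e^*}=y^*$ and $c^*\oplus K(x)=b_0$, and output $1$ otherwise.

If $\beta=0$, this outputs $0$ with probability at least $\varepsilon$ minus a negligible term. If $\beta=1$, it never outputs $0$. The added depth is $O(\delta)$, so $\varepsilon$ is negligible by Theorem 2. ∎

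## C Two Variants

### C.1 Aggregation without Random Oracles

Keep $PSetup$, $PAggr$ and $PASolve$, and drop the labels and $PVerify$. To commit to $b$, sample $r\leftarrow[0,R)$, $e\leftarrow\mathcal P$, and a uniform bit vector $\xi$ as long as the canonical encoding of a group element. With $x=h^r$, output
$$\Big(u=g^r,\quad e,\quad y=x^{e^\ell},\quad \xi,\quad c=b\oplus\big(\langle\xi,x^{e^j}\rangle\big)_{j=0}^{\ell-1}\Big),$$
where inner products are taken modulo $2$. Splitting uses Lemma 1 with the exponents $e_i^\ell$.

**Theorem 5.** Any $m$ honestly and independently generated commitments of this form are opened with $T+O(\ell\lambda m\log2m)$ group operations, except with probability $m^2/|\mathcal P|$. Under Assumptions 1 and 2, the scheme is timed hiding for depth $D-O(\ell\delta)$ in the standard model.

*Proof.* The primes are distinct except with the stated probability. Lemma 1 with $\kappa=\ell k$ then recovers every key, and each key gives its pad in $O(\ell k)$ operations.

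For hiding, first replace $u$ by a uniform element, so that $x=u^{2^T}$. Given pre-sampled $e$ and $\xi$, the commitment is computed from $(u,x)$ in depth $O(\ell\delta)$. By Assumption 1, we may replace $x$ by an independent uniform $w$.

By (1) and Assumption 2, the maps $F(w)=w^e$, indexed by $(N,e)$, form a family of one-way permutations. We use the Goldreich–Levin theorem with the Blum–Micali–Yao generator [18,19]. It states that for such a family the bits $\langle\xi,F^j(w)\rangle$, $0\le j<\ell$, are pseudorandom to polynomial-size circuits, even given the index of $F$, $\xi$ and $F^\ell(w)$.

A polynomial-size circuit can compute $h$ and sample $u$ by itself. We may therefore replace the pad by uniform bits, after which the commitment is independent of $b$. ∎

### C.2 Batched Threshold Encryption

Here a committee of $n$ servers replaces the solver, where $n$ is polynomial in $\lambda$. Let $t<n$. A trusted dealer samples $N$ and a uniform polynomial $\phi$ of degree at most $t$ over $\mathbb Z_M$. It sets $s=\phi(0)$, publishes $(N,h=g^s)$, and gives $s_j=\phi(j)\in[0,M)$ to server $j$.

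Encryption is $PGen$. On a batch with distinct headers, server $j$ verifies every ciphertext and publishes the single element $U^{\Delta s_j}$, where $\Delta=n!$. We handle these shares as Shoup does [17].

The security game is that of Definition 2, with no depth bound. The adversary holds the keys of $t$ servers chosen in advance. In place of the opening oracle, it may request every server's share for any batch that does not contain the challenge header.

The Decisional Diffie–Hellman (DDH) assumption states that $(N,g^s,u,u^s)$ and $(N,g^s,u,w)$ are indistinguishable to polynomial-size circuits, for $s\leftarrow\mathbb Z_M$ and $u,w\leftarrow\mathbb G$.

**Theorem 6.** In the random oracle model, any $t+1$ correct shares decrypt a batch of any size, except with the probability in Theorem 1. Under Assumption 2 and DDH in $\mathbb G$, every polynomial-size adversary has negligible advantage in this game.

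*Proof.* For nodes and evaluation points in $\{0,\dots,n\}$, every Lagrange coefficient becomes an integer when multiplied by $\Delta$. Indeed, the denominator for node $i$ divides $i!(n-i)!$.

*Correctness.* Interpolation in the exponent turns $t+1$ shares into $X^{\Delta^2}$, where $X=U^s$. The upward pass in the proof of Lemma 1 gives $X^E$, where $E=\prod_ie_i$. Every $e_i$ exceeds $n$ for large $\lambda$, so $\gcd(\Delta^2,E)=1$ and Bézout's identity yields $X$. The proof of Theorem 1 applies to any exponent $s$, so $PSplit$ returns all the messages.

*Security.* Let $S$ be the set of $t$ corrupted servers. Their keys are uniform on $[0,M)$ and independent of $s$. Sample them from $[0,\lfloor N/4\rfloor)$ instead, and define $\phi$ by interpolation modulo $M$. Since $N/4-M=(p'+q')/2+1/4$, this changes the distribution by $O(t2^{-k})$.

For each $j\notin S$ there are public integers $\mu_{j,i}$ with $\Delta s_j\equiv\mu_{j,0}s+\sum_{i\in S}\mu_{j,i}s_i\pmod M$. Hence
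$$U^{\Delta s_j}=X^{\mu_{j,0}}\cdot U^{\sum_{i\in S}\mu_{j,i}s_i}.$$
Since $X$ is the product of the keys in the batch, every share query can be answered using the opening oracle. By Lemma 3, a successful adversary therefore solves the hinted problem for a uniform $s$.

It remains to show that this problem is hard. Given $(N,h,u,w)$, run $\mathcal B_1(N,h)$ and accept if $\mathcal B_2(st,u,e,w^e)=w$. If $w=u^s$, the acceptance probability is the success probability of $\mathcal B$. If $w$ is uniform, it is the success probability of an RSA inverter that samples $h$ and $u$ itself, which is negligible. By DDH, the two probabilities differ negligibly. ∎

## D Proofs of Lemmas and Theorems

### D.1 Proof of Lemma 1

For $I\subseteq\{1,\dots,m\}$, define
$$E_I=\prod_{i\in I}e_i,\qquad X_I=\prod_{i\in I}x_i,\qquad Y_I=X_I^{E_I}.$$
Arrange the indices in a balanced binary tree, in which each internal node $I$ has children $A$ and $B$ with $|B|\le|A|$.

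*Upward pass.* At the leaves, $Y_{\{i\}}=y_i$. At an internal node, $Y_I=Y_A^{E_B}Y_B^{E_A}$. By square-and-multiply, this costs at most $2\kappa|I|+1$ operations.

*Test.* At the root $I$, accept if $X^{E_I}=Y_I$. Since $E_I$ is coprime to $M$, this holds exactly when $X=X_I$. The test costs at most $2\kappa m$ operations.

*Downward pass.* Suppose that $X_I$ is known. Then so is $X_I^{E_B}/Y_B=X_A^{E_B}$. Choose integers with $\alpha E_B+\alpha'E_A=1$, $|\alpha|\le E_A$ and $|\alpha'|\le E_B$. Shamir's trick [11] gives
$$X_A=\big(X_I^{E_B}/Y_B\big)^{\alpha}\,Y_A^{\alpha'},\qquad X_B=X_I/X_A.$$
This costs at most $2\kappa(|A|+2|B|)+5\le3\kappa|I|+5$ operations. At the leaves we obtain the $x_i$.

There are $m-1$ internal nodes on $\lceil\log_2m\rceil$ levels, and the sizes $|I|$ on each level sum to at most $m$. This gives the stated count. With fast integer multiplication and extended gcd, the exponents on each level take $\tilde O(\kappa m)$ bit operations. ∎

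### D.2 Proof of Theorem 1

**Lemma 4.** In an execution with at most $Q$ queries to $C$, the probability that $PVerify$ accepts some commitment that is not well formed is at most $Q2^{-\lambda}$.

*Proof.* A query to $C$ fixes $(u,e,f,y,v,\vec a)$. Suppose that two different values $\gamma,\gamma'\in[0,2^\lambda)$ have responses $z,z'$ that both reproduce $\vec a$ in $PVerify$. Dividing the two sets of equations gives
$$g^{z-z'}=u^{\gamma-\gamma'},\qquad h^{e(z-z')}=y^{\gamma-\gamma'},\qquad f^{z-z'}=v^{\gamma-\gamma'}.$$
By (1), we may set $r=(z-z')/(\gamma-\gamma')\bmod M$, and then $(u,y,v)=(g^r,h^{er},f^r)$. So for a tuple that is not well formed, at most one of the $2^\lambda$ oracle answers can lead to acceptance. A union bound over the queries finishes the proof. ∎

By Lemma 4, all the $Z_i$ are well formed, except with probability $Q2^{-\lambda}$. In that case $y_i=x_i^{e_i}$, where $x_i=u_i^{2^T}$ is the key of $Z_i$. Distinct inputs to $H$ receive distinct primes, except with probability $Q^2/|\mathcal P|$.

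Outside these two events, Lemma 1 applies with $\kappa=k$. Thus $PSplit$ accepts exactly the element
$$\prod_ix_i=\Big(\prod_iu_i\Big)^{2^T}=X,$$
and on it recovers every key and every bid.

Aggregation costs $m-1$ operations, solving costs $T$, and splitting costs $O(\lambda m\log2m)$. Each of $PGen$ and $PVerify$ performs a constant number of exponentiations with exponents of $\log N+O(\lambda)=O(\log N)$ bits. ∎

### D.3 Proof of Theorem 3

Cut time into windows of $W=\sigma-\tau$ rounds. When a window ends, one machine aggregates, solves and splits the commitments that arrived in it. By Theorem 1 this takes at most $T+\tau$ rounds. Each commitment is therefore opened within $W+T+\tau=T+\sigma$ rounds of its arrival.

Assign the windows cyclically to $\lceil(T+\tau)/W\rceil$ machines. Each machine then finishes a batch before it receives the next. ∎

### D.4 Proof of Theorem 4

We use Morgenstern's determinant argument [15]. It does not apply directly, because the relations inside a commitment give its key many representations. Our scheme saves work in exactly this way. We show that the deadlines leave only short relations usable, and that these can be projected away.

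*Step 1: exponent vectors.* Attach to every element held by the solver its formal exponent vector $(\alpha_1,\dots,\alpha_m)$, where the block $\alpha_j\in\mathbb Z^\nu$ lists the exponents of $w_{j,1},\dots,w_{j,\nu}$. Inputs get unit vectors, and each operation adds or subtracts two vectors.

Block $j$ is zero before time $t_j$ and has norm at most $1$ at time $t_j$. Its maximum norm at most doubles in each later round. So every element available at time $t$ satisfies
$$\|\alpha_j\|_1\le2^{t-t_j}. \tag{2}$$

Let $\Lambda_j=\{\alpha\in\mathbb Z^\nu:\prod_lw_{j,l}^{\alpha_l}=1\}$ be the lattice of relations of commitment $j$. Let $\alpha_{ij}$ be block $j$ of the element that the solver outputs as $x_i$. Since the solver works in the direct product, $\alpha_{jj}$ represents $x_j$, and $\alpha_{ij}\in\Lambda_j$ for $i\ne j$. For $i<j$, inequality (2) and the spacing of the deadlines give
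$$\|\alpha_{ij}\|_1\le2^{d_i+\sigma-t_j}=2^{T_j+\sigma-(d_j-d_i)}\le2^{T_j}/\nu. \tag{3}$$

*Step 2: projecting away the short relations.* Let $V_j\subseteq\mathbb R^\nu$ be the real span of $\{\alpha_{ij}:i<j\}$. We claim that $\alpha_{jj}$ is at $\ell_1$-distance at least $2^{T_j-1}$ from $V_j$.

Take any $\eta\in V_j$. Write it in a basis of at most $\nu$ vectors chosen among these $\alpha_{ij}$, and round each coefficient to a nearest integer. By (3), this gives $\eta'\in\Lambda_j$ with $\|\eta-\eta'\|_1\le2^{T_j-1}$. The integer vector $\alpha_{jj}-\eta'$ also represents $x_j$, so its norm is at least $2^{T_j}$. Hence $\|\alpha_{jj}-\eta\|_1\ge2^{T_j-1}$, as claimed.

By the Hahn–Banach theorem, there is a linear functional $\varphi_j$ on $\mathbb R^\nu$ with
$$\varphi_j|_{V_j}=0,\qquad|\varphi_j(\alpha)|\le\|\alpha\|_1\ \text{ for all }\alpha,\qquad\varphi_j(\alpha_{jj})\ge2^{T_j-1}.$$

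*Step 3: the determinant.* Map each exponent vector to its *image* $(\varphi_1(\alpha_1),\dots,\varphi_m(\alpha_m))\in\mathbb R^m$. List the solver's operations in order of time. Let $\Phi_S$ be the largest absolute determinant of a matrix whose $m$ rows are images of inputs or of results of the first $S$ operations.

The image of an input has at most one nonzero coordinate, of absolute value at most $1$. So $\Phi_0\le1$.

Each operation creates the sum or difference of two earlier images. A determinant that uses the new image twice vanishes. One that uses it once is a sum or difference of two earlier determinants. So $\Phi_S\le2\Phi_{S-1}$, and therefore $\Phi_S\le2^S$.

The images of the $m$ outputs form the matrix $(\varphi_j(\alpha_{ij}))_{i,j}$. Its entries vanish for $i<j$, and its $j$-th diagonal entry is at least $2^{T_j-1}$. If the solver performs $S$ operations in total, then $2^S\ge\prod_j2^{T_j-1}$, which is the first claim.

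*Step 4: machines.* Let $m$ commitments of hardness $T$ arrive at intervals of $W=\sigma+\lceil\log_2\nu\rceil$ rounds. All of them must be opened within $(m-1)W+T+\sigma$ rounds of the first arrival. With $P$ machines, this requires
$$P\big((m-1)W+T+\sigma\big)\ge m(T-1).$$
Letting $m\to\infty$ gives $P\ge(T-1)/W$. ∎

## E Related Work

**Blockchain Sealed-bid Auction.** Riggs [4] builds auctions from non-malleable timed commitments that are force-opened one at a time. Cicada [7] and Li et al. [1] pack bids into homomorphic puzzles, following [5,6]. Packing makes each commitment grow with the capacity. The reusable parameters $(g,g^{2^T})$ in our scheme are those of [5].

**Batch Solving.** The closest work is that of Dujmovic, Garg and Malavolta [9]. Each of their puzzles carries a time-locked key and a punctured key of a key-homomorphic pseudorandom function. The solver recovers the sum of the keys and then cancels the contributions of the other puzzles, which takes quadratic work when done directly. We follow their plan of opening an aggregate key and separating it with public hints.

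Raising a secret to a prime in order to puncture it appears in broadcast encryption [26] and in the puncturable function of [27]. The splitting tree is Fiat's [10]. Our contribution on the constructive side is to apply this puncturing directly to the output of the squaring chain, and to prove that the result is robust and secure.

**Other Ways of Sharing a Delay.** Timed-release encryption [29] lets many senders share one puzzle, but the delay starts when that puzzle is published, so each delay needs its own setup. Delay encryption [30] uses isogenies and pairings, and requires senders to agree on a session identifier. Abadi et al. [28] chain the puzzles of several clients through a helper who generates them. Our commitments are generated independently and can be grouped afterwards.

**Batched Threshold Encryption.** This primitive was introduced for encrypted mempools in [20], and BEAT-MEV [21] removed the need for epochs. Later pairing-based schemes achieve quasi-linear decryption and remove index collisions [22,23,24,25], with parameters that grow with a maximum batch size. Theorem 6 has no such maximum. In exchange, it needs a dealer for the RSA modulus, and its group elements are larger than elliptic-curve points.
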